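\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Scenery reconstruction in the plane\\ with two colors and arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
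\maketitle

\begin{abstract}
Color the sites of $\Z^d$ independently at random, and write down the colors seen by a random walk whose positions are hidden. The scenery reconstruction problem asks for the coloring, up to a symmetry of the lattice, given this single record. We show that it can be solved almost surely for simple random walk on $\Z^2$ with two colors. The earlier theorem in the plane required a large number of colors. More generally, for any step distribution with exponential tails and any nontrivial distribution on finitely many colors, reconstruction is possible if and only if the walk is recurrent. The observations may pass through any memoryless channel that does not identify two colors, and they may be deleted with any probability less than one.

The main estimate concerns a test for aligning a record with a known scenery. It is modeled on the block-sum test of Holden, Pemantle, Peres, and Zhai for traces of random strings. An entropy inequality and a rigidity argument then turn alignment into exact reconstruction.
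\end{abstract}

\section{Introduction}

In many inference problems an unknown object is sampled in the right order but at unknown positions. A trace of a bit string through the deletion channel is an example: it lists the bits seen by a hidden random walk with positive geometric steps. That walk never comes back, so many traces are needed. A recurrent walk visits every site infinitely often, and one may hope that a single list is enough.

A {\bf scenery} is a coloring $\xi$ of $\Z^d$. If $(S_t)_{t\ge0}$ is a random walk, the sequence $\xi(S_0),\xi(S_1),\dots$ is called the {\bf record}. The {\bf scenery reconstruction problem} is to recover a random scenery from its record. Matzinger \cite{M05} solved it for simple random walk on $\Z$ with two colors. L\"owe and Matzinger \cite{LM02} solved it on $\Z^2$ when the number of colors is sufficiently large. To our knowledge, the planar problem with few colors has remained open. Our main result settles it.

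\begin{theorem}\label{thm:plane}
Let $\xi\colon\Z^2\to\{0,1\}$ have independent uniform values, and let $S$ be an independent simple random walk. There is a measurable function of $(\xi(S_t))_{t\ge0}$ which almost surely equals $\xi$ up to a translation and one of the eight symmetries of the square.
\end{theorem}

The proof does not rely on nearest-neighbor steps or on accurate observations. It gives the following characterization, whose terms are defined in Section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
Consider a random walk on $\Z^d$ whose steps have exponential tails and generate $\Z^d$. Let the scenery be i.i.d., with a finite number of colors that is at least two. Suppose that each color read by the walk is reported through a memoryless channel with distinct rows. Then the scenery can be reconstructed almost surely if and only if the walk is recurrent, that is, if and only if $d\le 2$ and the steps have mean zero.
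\end{theorem}

For instance, Theorem~\ref{thm:plane} still holds if every observation is flipped with probability $0.49$. It also holds if the record is sent through the deletion channel with any deletion probability $q<1$. Indeed, if $\mu$ is the step distribution, the surviving symbols form a record for the step distribution $\mu_q=\sum_{j\ge1}(1-q)q^{j-1}\mu^{*j}$. This law has mean zero and exponential tails. It has the same symmetries as $\mu$, because $\hat\mu_q=(1-q)\hat\mu/(1-q\hat\mu)$.

The difficulty with two colors in the plane is that there are $4^t$ paths of length $t$ and only $2^t$ words. Counting paths therefore cannot show that a word comes from one particular region. Trace reconstruction meets the same obstacle when $q>1/2$, since a trace is then also a subsequence of an unrelated random string. Holden, Pemantle, Peres, and Zhai \cite{HPPZ} overcame it with a test based on block sums. Their test rarely accepts a true match, but it accepts a spurious match far more rarely. We construct a test of this kind in the plane.

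Our theorems are qualitative. The reconstruction map may depend on the laws of the steps, the colors and the noise, and we give no bound on the number of observations needed to recover a finite window.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:problem} states the problem formally, and Section~\ref{sec:outline} sketches the argument. After the preliminaries of Section~\ref{sec:notation}, we build the test in Section~\ref{sec:test} and an alignment rule in Section~\ref{sec:align}. Sections~\ref{sec:predict} and~\ref{sec:rigid} pass from alignment to reconstruction, and Section~\ref{sec:conclusion} assembles the proof.

\section{Related work}\label{sec:related}

The subject grew out of ergodic questions about color records; see Kesten's survey \cite{K98}. Benjamini and Kesten \cite{BK96} proved that, on $\Z$ and on $\Z^2$, a given scenery can be distinguished from almost every other scenery. Lindenstrauss \cite{L99} constructed inequivalent sceneries on $\Z$ that cannot be distinguished, so some assumption such as randomness is necessary.

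In one dimension, L\"owe, Matzinger, and Merkl \cite{LMM04} treated recurrent walks with bounded jumps when there are more colors than possible steps. Matzinger and Rolles \cite{MR03} allowed observation errors of sufficiently small probability. Lember and Matzinger \cite{LeM08} studied two colors with bounded jumps, and Hart, Machado, and Matzinger \cite{HMM15} obtained partial recovery for certain walks with unbounded jumps. In the plane the closest result is \cite{LM02}. Reconstruction in higher dimensions has been studied with a branching random walk in place of a single walk \cite{MPP17}. Theorem~\ref{thm:main} needs neither many colors, nor bounded jumps, nor small noise.

For trace reconstruction of random strings of length $n$, the bound $\exp(O(\log^{1/3}n))$ of \cite{HPPZ} was improved by Rubinstein \cite{R23}. Burudgunte, Valiant, and Wang \cite{BVW26} have since proved a quasipolynomial bound for worst case strings. Block sums also appear in the proof by Jeong and Pernice \cite{JP26} that uniform codes have positive rate on every deletion channel. We use none of these theorems. From \cite{HPPZ} we take the use of block sums and the comparison of true and spurious match rates.

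Several other ideas below have precedents. Polynomial statistics that collect a little signal from each of many scales were used for planar directed polymers by Lacoin \cite{La10} and by Berger and Lacoin \cite{BL17}. Chatterjee and Zeitouni \cite{CZ18} iterated quadratic statistics to detect a hidden path. The noise in those papers is independent, whereas a record has long memory. Our entropy argument is a version of the chain rule bound for Bayesian prediction \cite{B98}, and the step from predictions to hidden states is in the spirit of observability in filtering \cite{vH09}. For finite hidden Markov models, it is classical that equal output laws give rise to an intertwining matrix \cite{BKo57,IAK92}. Section~\ref{sec:rigid} proves an infinite-dimensional version and shows that the intertwiner comes from a symmetry of the lattice.

\section{The scenery reconstruction problem}\label{sec:problem}

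Let $\mu$ be a probability measure on $\Z^d$ whose support generates $\Z^d$ as a group. We assume {\bf exponential tails}: $\sum_x\mu(x)e^{a|x|}<\infty$ for some $a>0$. Let $S$ be a random walk with step distribution $\mu$.

Let $\cC$ be a finite set of at least two colors. The random scenery $\xi\in\cC^{\Z^d}$ is independent of $S$ and has i.i.d.\ values, with every color having positive probability. Let $\cO$ be a finite set of symbols. Let $W(\cdot\mid a)$, $a\in\cC$, be pairwise distinct probability distributions on $\cO$; these are the rows of the channel. Given $(\xi,S)$, the symbols $\chi_0,\chi_1,\dots$ of the record $\chi$ are independent, and $\chi_t$ has law $W(\cdot\mid\xi(S_t))$.

We write $\P_{\xi,v}$ for the law of the record when the scenery is $\xi$ and $S_0=v$. We write $\E_{\xi,v}$ for expectation over the walk and the record in this situation. Under $\P$ the scenery is random and $S_0=0$.

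Two sceneries are {\bf equivalent}, written $\xi\sim\eta$, if there are $u\in\Z^d$ and a group automorphism $\alpha$ of $\Z^d$ with $\mu\circ\alpha=\mu$ such that
\[
\eta(v)=\xi(\alpha v+u)\qquad\text{for all }v\in\Z^d .
\]
Every equivalence class is countable. The scenery {\bf can be reconstructed} if there is a measurable map $G\colon\cO^{\N}\to\cC^{\Z^d}$ with $\P(G(\chi)\sim\xi)=1$.

\section{Outline of proof}\label{sec:outline}

The proof has three parts.
\begin{enumerate}
\item A test, and an alignment rule built from it, which estimate the position of the walk when the scenery is known.
\item An entropy inequality. It shows that the past of the record predicts the future equally well with or without an aligned copy of the scenery.
\item A rigidity argument, which recovers the scenery from these predictions.
\end{enumerate}

\subsection{The test}

Take $d=2$, colors $\pm1$, and a record of length $k$, and let $n\asymp\log k$. Divide the sum of the record by $\sqrt k$. The result has covariance of order one with the normalized sum of the scenery over a box of side $\sqrt k$. Its variance, however, is of order $n$, because the walk revisits sites. So one block sum is of little use.

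Now multiply two consecutive normalized block sums of length $\ell$, center the product, and form the normalized sum of such products along the record. The variance is roughly $\log^2\ell+n$. Each of the roughly $\sqrt n$ scales with $\log\ell\le\sqrt n$ therefore gives a new statistic that is no noisier than the plain sum. We join three of these pairs, using two further scales for the gaps between them. This gives about $n^{3/2}\cdot n^2$ statistics of variance about $n^3$, each correlated with its own polynomial in the scenery. There are more statistics than the variance, and this is enough for a test.

\subsection{Alignment and prediction}

Running the test at all scales gives a rule that takes a scenery and a record and returns a site near the starting point. The rule does not need to be told where the origin is.

A recurrent walk visits $o(t)$ sites in $t$ steps, so the first $t$ symbols carry only $o(t)$ bits of information about the scenery. If an aligned copy of the scenery improved the prediction of the future at all, then by stationarity the total improvement would be linear in $t$. Hence there is no improvement. The law of the future, given only the past of the record, is then a mixture of the laws $\P_{\xi,v}$ for the true scenery $\xi$.

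\subsection{Rigidity}

Sample two sceneries independently given the record. By the previous step, they produce the same mixture. From this we construct a unitary operator on $\ell^2(\Z^d)$ that commutes with the transition operator and carries one coloring to the other. Fourier analysis shows that it conjugates translations to convolutions. The randomness of the colors forces these convolutions to be multiples of translations, and so the two sceneries are equivalent.

\section{Notation and standard estimates}\label{sec:notation}

Until Section~\ref{sec:conclusion} we assume that $d\in\{1,2\}$ and that $\mu$ has mean zero. The walk is then recurrent and irreducible. Positive constants $c,C$ may depend on the model and may change from line to line. We write $|v|$ for the maximum norm, $\Lambda(v,r)=\{u\in\Z^d:|u-v|\le r\}$, and $\|\cdot\|_p$ for the norm in $L^p(\P)$.

For a function $h$ on $\Z^d$, let $\theta_vh=h(v+\cdot)$. Thus $\P_{\xi,v}=\P_{\theta_v\xi,0}$. Let $\tau$ be the left shift on records. Under $\P$, the process $(\theta_{S_t}\xi,\chi_t,S_{t+1}-S_t)$ is stationary.

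Put $p_t(v)=\P(S_t=v)$. For $t\ge1$ and $R\ge0$ we have
\begin{equation}\label{eq:walk}
\sup_v p_t(v)\le Ct^{-d/2},\qquad
\P\Big(\max_{s\le t}|S_s|>R\sqrt t\Big)\le Ce^{-cR}.
\end{equation}
The first bound holds in every dimension \cite{Sp}. The second is Doob's inequality applied to $\exp(\pm cS_s^{(i)}/\sqrt t)$ for each coordinate $i$.

If $Z_i$ are martingale differences and $p\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\sum_iZ_i\Big\|_p\le C_p\Big(\sum_i\|Z_i\|_p^2\Big)^{1/2}.
\end{equation}

Since the rows of $W$ are distinct, we can choose $f\colon\cO\to\mathbb R$ such that the bounded i.i.d.\ variables $x_v:=\sum_{b}W(b\mid\xi(v))f(b)$ have mean $0$ and variance $1$. Let $y_t=f(\chi_t)$. Given $(\xi,S)$, the $y_t$ are independent with means $x_{S_t}$. Ordering the sites and applying \eqref{eq:burk} $r$ times shows that
\begin{equation}\label{eq:poly}
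\Big\|\sum_{\mathbf v}a(\mathbf v)\,x_{v_1}\cdots x_{v_r}\Big\|_p\le C_{p,r}\Big(\sum_{\mathbf v}a(\mathbf v)^2\Big)^{1/2},
\end{equation}
where $\mathbf v$ ranges over $r$-tuples of distinct sites and the coefficients are deterministic.

\section{The block product test}\label{sec:test}

A {\bf block variable of length $\ell$} is a real function $B$ of $\chi_1,\dots,\chi_\ell$. Its {\bf scenery mean} is $\overline B(\xi)=\E_{\xi,0}B$. We use two operations. If $N=L/(4\ell)$ is an integer and $N\ge2$, set
\[
\Sigma_LB=N^{d/4-1}\sum_{m=N}^{2N-1}\big(B\circ\tau^{m\ell}-\E B\big).
\]
We regard this as a block variable of length $L$. It involves only times in $(L/4,L/2]$. If $B$ and $B'$ both have length $L$, set
\[
B*B'=B\cdot(B'\circ\tau^L),
\]
which has length $2L$. The {\bf pair at scale $\ell$} is $Q_\ell=\Sigma_\ell y_1*\Sigma_\ell y_1$.

Let $n$ be large and put $k=256^n$. Let $\cI_n$ be the set of tuples $\bl=(\ell_1,\dots,\ell_5)$ with $\ell_a=256^{i_a}$, where $i_1,\dots,i_5$ are distinct integers satisfying
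\[
\sqrt n<i_1,i_3,i_5\le2\sqrt n<i_2<i_4<n .
\]
Then $|\cI_n|\asymp n^{7/2}$. For $\bl\in\cI_n$, define a block variable of length $k$ by
\[
Y_\bl=\Sigma_k\Big(\Sigma_{\ell_4}\big(\Sigma_{\ell_2}Q_{\ell_1}*\Sigma_{\ell_2}Q_{\ell_3}\big)*\Sigma_{\ell_4}Q_{\ell_5}\Big).
\]

Let $\cV_\bl$ be the set of tuples $(v_1,\dots,v_6)$ of sites with
\[
|v_1|\le\sqrt k,\qquad \sqrt{\ell_a}\le|v_{a+1}-v_a|<2\sqrt{\ell_a}\quad(1\le a\le5).
\]
The numbers $\sqrt{\ell_a}$ are distinct powers of $16$ below $\sqrt k$. Hence the six sites of a tuple are distinct and lie in $\Lambda(0,2\sqrt k)$. The sets $\cV_\bl$ are pairwise disjoint, and $|\cV_\bl|\asymp(k\ell_1\cdots\ell_5)^{d/2}$. Put
\[
X_\bl(\xi)=|\cV_\bl|^{-1/2}\sum_{\mathbf v\in\cV_\bl}x_{v_1}\cdots x_{v_6}.
\]
For a word $w\in\cO^k$, let
\[
F(\xi,w)=\sum_{\bl\in\cI_n}X_\bl(\xi)Y_\bl(w),\qquad
F_0(w)=\Big(\sum_{\bl\in\cI_n}Y_\bl(w)^2\Big)^{1/2}.
\]
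With a small constant $c_0>0$ to be fixed below, the test is
\[
T_n(\xi,w)=\begin{cases}1&\text{if }F(\xi,w)\ge c_0n^{7/2}\text{ and }F_0(w)\le n^{27/8},\\0&\text{otherwise.}\end{cases}
\]
It depends on $\xi$ only through $\Lambda(0,2\sqrt k)$.

\subsection{Estimates for block variables}

The first lemma says that the long memory of the record amplifies only the scenery mean of a block variable.

\begin{lemma}\label{lem:sum}
Let $B$ have length $\ell$, let $L=4N\ell$ with $N\ge2$, and let $p\ge2$ and $R\ge1$. Then
\[
\big\|\overline{\Sigma_LB}\big\|_p\le C_p\Delta,\qquad
\|\Sigma_LB\|_p\le C_p\big(\|B\|_p+\Delta\sqrt{\log N}\big),
\]
where $\Delta=R\|\overline B\|_p+e^{-c_pR}\|B\|_{2p}$ and the constants $c_p,C_p>0$ depend only on $p$ and the model.
\end{lemma}

\begin{proof}
We first split $\overline B$ into local pieces. For $j\ge0$ let $R_j=2^jR$ and $r_j=R_j\sqrt\ell$, and put
\[
b_j(\xi)=\E_{\xi,0}\Big[B\,\1\big\{\max_{t\le\ell}|S_t|\le r_j\big\}\Big].
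\]
By the inequalities of Jensen and H\"older and by \eqref{eq:walk},
\[
\|\overline B-b_j\|_p\le Ce^{-cR_j/(2p)}\|B\|_{2p}.
\]
Set $b_{-1}=0$ and $h_j=b_j-b_{j-1}-\E(b_j-b_{j-1})$. Then $h_j$ is centered and depends only on the scenery in $\Lambda(0,r_j)$. Moreover, for a suitable $c_p$,
\begin{equation}\label{eq:pieces}
\overline B-\E B=\sum_{j\ge0}h_j,\qquad \sum_{j\ge0}R_j^{d/2}\|h_j\|_p\le C_p\Delta .
\end{equation}

Next, for deterministic summable weights $w\ge0$ on $\Z^d$, we claim that
\begin{equation}\label{eq:energy}
\Big\|\sum_vw(v)h_j(\theta_v\xi)\Big\|_p\le C_p\|h_j\|_p\,\cE_j(w)^{1/2},
\qquad \cE_j(w):=\sum_{|v-v'|\le2r_j}w(v)w(v').
\end{equation}
To see this, tile $\Z^d$ by cubes of side $\lceil2r_j\rceil$ and divide the cubes into $2^d$ parity classes. Within a class, the sums over different cubes are independent and centered. The sum over a cube has norm at most $\|h_j\|_p$ times the weight of the cube. Now apply \eqref{eq:burk} in each class.

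By the Markov property,
\[
\overline{\Sigma_LB}(\xi)=N^{d/4-1}\sum_j\sum_vw(v)h_j(\theta_v\xi),\qquad w=\sum_{m=N}^{2N-1}p_{m\ell}.
\]
This $w$ has total mass $N$ and maximum at most $CN(N\ell)^{-d/2}$. Hence $\cE_j(w)\le CR_j^dN^{2-d/2}$, and the first assertion follows from \eqref{eq:pieces} and \eqref{eq:energy}.

For the second assertion, consider the variables $B\circ\tau^{m\ell}-\overline B(\theta_{S_{m\ell}}\xi)$. They are martingale differences for the filtration that reveals $\xi$ first and then the walk and the record block by block. Each has norm at most $2\|B\|_p$. By \eqref{eq:burk}, their contribution to $\|\Sigma_LB\|_p$ is at most
\[
C_pN^{d/4-1/2}\|B\|_p\le C_p\|B\|_p,
\]
since $d\le2$.

What remains is $N^{d/4-1}\sum_j\sum_vw(v)h_j(\theta_v\xi)$, where now $w(v)$ is the number of $m\in[N,2N)$ with $S_{m\ell}=v$. Let $K$ be the number of $m\in[0,N)$ with $|S_{m\ell}|\le2r_j$. From any starting point, the expectation of $K$ is at most
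\[
g:=1+CR_j^d\sum_{m=1}^{N-1}m^{-d/2}\le CR_j^dN^{1-d/2}\log N .
\]
Ordering the visits and using the Markov property gives $\E K^i\le i!\,g^i$ for every integer $i\ge1$. Since $\cE_j(w)$ is at most twice a sum of $N$ variables distributed as $K$,
\[
\|\cE_j(w)\|_{p/2}\le C_pR_j^dN^{2-d/2}\log N .
\]
Apply \eqref{eq:energy} conditionally on $S$, and sum over $j$ using \eqref{eq:pieces}.
\end{proof}

Write $A\lesssim A'$ if, for every $\eps>0$, we have $A\le Cn^\eps A'$, where $C$ may depend on $\eps$ and on the exponent $p$ in question, but not on $n$ or the scales.

\begin{lemma}\label{lem:moments}
For every $p\ge2$ we have $\|Y_\bl\|_p\lesssim n^{3/2}$.
\end{lemma}

\begin{proof}
Say that a family of block variables has \emph{order} $j$ if, for all $p\ge2$,
\[
\|B\|_p\lesssim n^{j/2}\qquad\text{and}\qquad\|\overline B\|_p\lesssim n^{(j-1)/2}.
\]
For $L\le k$ the operation $\Sigma_L$ preserves the order. This follows from Lemma~\ref{lem:sum} with $R=n^\eps$, because $\log N\le Cn$. The operation $*$ adds orders. Indeed, $\|B*B'\|_p\le\|B\|_{2p}\|B'\|_{2p}$, and the Markov property gives
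\[
\overline{B*B'}(\xi)=\E_{\xi,0}\big[B\cdot\overline{B'}(\theta_{S_L}\xi)\big],
\qquad\text{so}\qquad
\|\overline{B*B'}\|_p\le\|B\|_{2p}\|\overline{B'}\|_{2p}.
\]
It is therefore enough to show that $Q_\ell$ has order $1$ when $\log\ell\le C\sqrt n$.

Lemma~\ref{lem:sum} with $R=1$ gives $\|\Sigma_\ell y_1\|_{2p}\le C_p\sqrt{\log\ell}$. Hence $\|Q_\ell\|_p\le C_p\sqrt n$. The scenery mean $\overline{Q_\ell}$ is $(\ell/4)^{d/2}$ times an average of expressions
\[
\sum_{v,v'}p_t(v)\,p_s(v'-v)\,x_vx_{v'},\qquad s,t\ge\ell/4 .
\]
The terms with $v=v'$ contribute at most $Cp_s(0)\le C\ell^{-d/2}$. By \eqref{eq:poly}, the other terms have $L^p$ norm at most $C_p(\max p_t\cdot\max p_s)^{1/2}\le C_p\ell^{-d/2}$. Thus $\|\overline{Q_\ell}\|_p\le C_p$.
\end{proof}

\begin{lemma}\label{lem:mean}
There is $c>0$ such that $\E[X_\bl(\theta_z\xi)\,Y_\bl]\ge c$ for all large $n$, all $\bl\in\cI_n$ and all $|z|\le\sqrt k$.
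\end{lemma}

\begin{proof}
The variable $Y_\bl$ is a multilinear polynomial of degree six in the $y_t$. Its terms of degree six are obtained by omitting all centering constants, so their coefficients are positive. Each such term $y_{t_1}\cdots y_{t_6}$ satisfies
\begin{equation}\label{eq:gaps}
k/4<t_1\le k/2,\qquad \tfrac34\ell_a<t_{a+1}-t_a<\tfrac54\ell_a\quad(1\le a\le5).
\end{equation}

Call the sum of the coefficients of top degree the \emph{mass}. The operation $\Sigma_L$ multiplies the mass by $N^{d/4}$, and $*$ multiplies masses. Up to constant factors, $Q_\ell$ thus has mass $\ell^{d/2}$ and $\Sigma_LQ_\ell$ has mass $(\ell L)^{d/4}$. The two factors inside $\Sigma_k$ have masses $(\ell_1\ell_2\ell_3\ell_4)^{d/4}$ and $(\ell_5\ell_4)^{d/4}$. So $Y_\bl$ has mass of order $(k\ell_1\cdots\ell_5)^{d/4}\asymp|\cV_\bl|^{1/2}$.

Fix six distinct sites $u_1,\dots,u_6$ and distinct times $t_1,\dots,t_r$ with $r\le6$. The conditional expectation
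\[
\E[x_{u_1}\cdots x_{u_6}\,y_{t_1}\cdots y_{t_r}\mid S]
\]
vanishes if some $u_a$ is missing from $S_{t_1},\dots,S_{t_r}$. Otherwise $r=6$ and it equals $1$. The terms of $Y_\bl$ of lower degree therefore contribute nothing. For a term of degree six,
\[
\E[X_\bl(\theta_z\xi)\,y_{t_1}\cdots y_{t_6}]\ge|\cV_\bl|^{-1/2}\,\P\big((S_{t_1}-z,\dots,S_{t_6}-z)\in\cV_\bl\big).
\]
The last probability is bounded below by \eqref{eq:gaps}, the independence of increments, and the central limit theorem. Multiplying by the mass proves the lemma.
\end{proof}

\subsection{True and spurious matches}

For an interval $I$, write $\chi_I=(\chi_t)_{t\in I}$.

\begin{proposition}\label{prop:test}
If $c_0$ is small enough, the following hold for all large $n$.
\begin{enumerate}
\item For every $|z|\le\sqrt k$, we have $\P\big(T_n(\theta_z\xi,\chi_{[1,k]})=1\big)\ge n^{-4}$.
\item For every fixed word $w\in\cO^k$, we have $\P\big(T_n(\xi,w)=1\big)\le n^{-100}$.
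\end{enumerate}
\end{proposition}

\begin{proof}
Let $F=F(\theta_z\xi,\chi_{[1,k]})$. By Lemma~\ref{lem:mean} we can fix $c_0$ so that $\E F\ge2c_0n^{7/2}$. By \eqref{eq:poly} and Lemma~\ref{lem:moments},
\[
\|F\|_2\le\sum_\bl\|X_\bl\|_4\|Y_\bl\|_4\lesssim n^5 .
\]
The Cauchy--Schwarz inequality gives
\[
c_0n^{7/2}\le\E\big[F\,\1\{F\ge c_0n^{7/2}\}\big]\le\|F\|_2\,\P(F\ge c_0n^{7/2})^{1/2},
\]
so $\P(F\ge c_0n^{7/2})\ge2n^{-4}$ for large $n$. Lemma~\ref{lem:moments} and Minkowski's inequality also give $\|F_0(\chi_{[1,k]})\|_p\lesssim n^{7/4+3/2}=n^{26/8}$ for every $p$. Taking $p$ large, we get $\P(F_0>n^{27/8})\le n^{-4}$. This proves the first claim.

For the second claim we may assume $F_0(w)\le n^{27/8}$. The sets $\cV_\bl$ are disjoint, so \eqref{eq:poly} gives $\|F(\xi,w)\|_p\le C_pF_0(w)$. By Markov's inequality, the probability in question is at most $C_pn^{-p/8}$. Take $p>800$.
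\end{proof}

\section{The alignment rule}\label{sec:align}

We now repeat the test on well separated blocks of the record. With $k=256^n$ as before, put
\[
s_m=mn^{30}k\quad(0\le m<n^5),\qquad \rho_n=n^{19}\sqrt k,\qquad \gamma_n=n^{-5}k^{d/2}.
\]

\begin{definition}
Given a scenery $\xi$ and a record $\chi$, a site $z$ {\bf matches block $m$} if $T_n(\theta_z\xi,\chi_{(s_m,s_m+k]})=1$. Let $Z_n$ be the set of sites that match at least one block. A site $v$ is {\bf $n$-good} if
\[
|Z_n\cap\Lambda(v,\rho_n)|\ge\gamma_n
\qquad\text{and}\qquad
\big|Z_n\cap\big(\Lambda(v,40\rho_n)\setminus\Lambda(v,\rho_n)\big)\big|<\gamma_n .
\]
\end{definition}

\begin{lemma}\label{lem:good}
Under $\P$, the origin is $n$-good with probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
Let $A$ be the event that the walk stays in $\Lambda(0,\rho_n/2)$ up to time $n^{35}k$ and that the points $S_{s_m}$ are at pairwise distances greater than $2n\sqrt k$. By \eqref{eq:walk},
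\[
\P(A^c)\le Ce^{-cn}+Cn^{10}n^{-14d}=O(n^{-4}).
\]

Let $A_m$ be the event that the walk stays in $\Lambda(S_{s_m},n\sqrt k)$ during $[s_m,s_m+k]$, and that at least $\gamma_n$ sites of $\Lambda(S_{s_m},\sqrt k)$ match block $m$. By stationarity and Proposition~\ref{prop:test}, the fraction of matching sites in the latter box has mean at least $n^{-4}$. It is therefore at least $n^{-5}$ with probability at least $n^{-4}-n^{-5}$. With \eqref{eq:walk}, this gives $\P(A_m)\ge n^{-4}/2$.

The variable $\P(A_m\mid S)$ depends only on the steps taken during block $m$, so these variables are independent. Given a walk in $A$, the events $A_m$ involve disjoint parts of the scenery and disjoint sets of times, so they are conditionally independent. Hence
\[
\P\Big(A\setminus\bigcup_mA_m\Big)\le\E\prod_m\big(1-\P(A_m\mid S)\big)\le(1-n^{-4}/2)^{n^5}\le e^{-n/2}.
\]
On $A\cap\bigcup_mA_m$ the origin satisfies the first condition.

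Given a walk in $A$ and a site $z$ with $|z|>\rho_n$, the scenery in $\Lambda(z,2\sqrt k)$ is independent of all the blocks. By Proposition~\ref{prop:test}, the conditional expectation of the count in the second condition is at most $C\rho_n^dn^5n^{-100}\le Cn^{-52}\gamma_n$. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:align}
There is a Borel map $\Phi(\xi,\chi)$ with values in $\Z^d\cup\{\infty\}$ such that $\P(\Phi(\xi,\chi)=\infty)=0$ and
\begin{equation}\label{eq:equiv}
\Phi(\theta_v\xi,\chi)=\Phi(\xi,\chi)-v\qquad\text{for all }\xi,\chi,v.
\end{equation}
\end{proposition}

\begin{proof}
Fix $n_0$ so large that the tests are defined and $2\rho_{n+1}\le39\rho_n$ for all $n\ge n_0$. If $2\rho_n<|v-v'|\le2\rho_{n+1}$, then
\[
\Lambda(v',\rho_n)\subset\Lambda(v,40\rho_n)\setminus\Lambda(v,\rho_n),
\]
so $v$ and $v'$ cannot both be $n$-good. For $j\ge n_0$, the set of sites that are $n$-good for every $n\ge j$ thus has diameter at most $2\rho_j$. Take the least $j$ for which this set is nonempty, and let $\Phi$ be its lexicographically first element. If there is no such $j$, set $\Phi=\infty$.

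The construction satisfies \eqref{eq:equiv}. By Lemma~\ref{lem:good} and the Borel--Cantelli lemma, almost surely the origin is $n$-good for all large $n$, so $\Phi\ne\infty$.
\end{proof}

Define a measure on records by
\[
m_\xi=\sum_{v\in\Z^d}\P_{\xi,v}.
\]
It does not change when $\xi$ is translated. Call $\xi$ {\bf regular} if the set $\{\chi:\Phi(\xi,\chi)=u\}$ has finite $m_\xi$-measure for every $u\in\Z^d$ and measure zero for $u=\infty$. In that case $m_\xi$ is $\sigma$-finite.

\begin{lemma}\label{lem:regular}
Almost every scenery is regular.
\end{lemma}

\begin{proof}
By \eqref{eq:equiv} and the translation invariance of the law of $\xi$,
\[
\E\,m_\xi\big(\Phi(\xi,\cdot)=u\big)=\sum_v\P\big(\Phi(\xi,\chi)=u-v\big).
\]
The sum equals $1$ for $u\in\Z^d$ and $0$ for $u=\infty$.
\end{proof}

\section{Prediction from the past of the record}\label{sec:predict}

Extend the walk and the record to all $t\in\Z$, with i.i.d.\ increments and $S_0=0$. Put
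\[
\chi^-=(\chi_0,\chi_{-1},\dots),\qquad\chi^+=(\chi_1,\chi_2,\dots).
\]
Then $\chi^-$ is a record of $\xi$ for the reversed step distribution $\check\mu(x)=\mu(-x)$. Let $\check\Phi$ be the map of Proposition~\ref{prop:align} for $\check\mu$. The {\bf aligned scenery} is
\[
\sigma=\theta_{\check\Phi(\xi,\chi^-)}\,\xi .
\]
By \eqref{eq:equiv}, this formula gives the same result if $\xi$ is replaced by any translate of $\xi$.

\begin{proposition}\label{prop:predict}
The aligned scenery $\sigma$ and the future $\chi^+$ are conditionally independent given $\chi^-$. Consequently, the conditional law of $\chi^+$ given $\chi^-$ is almost surely of the form $\sum_v\pi(v)\P_{\xi,v}$ for some probability vector $\pi$.
\end{proposition}

\begin{proof}
Write $H$ for entropy and $I$ for mutual information, and fix $r\ge1$. For every $t\ge0$, the scenery $\sigma$ is a function of $\chi^-$ and $\theta_{S_{-t}}\xi$. Therefore
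\[
H(\chi_{[1,r]}\mid\chi^-,\sigma)\ge H(\chi_{[1,r]}\mid\chi^-,\theta_{S_{-t}}\xi)
=H(\chi_{(t,t+r]}\mid\chi_{[1,t]},\xi).
\]
The equality uses stationarity and the independence of $\chi^-$ and $\chi^+$ given $\xi$. Average over $t=0,r,\dots,(j-1)r$ and apply the chain rule. This gives
\begin{align*}
H(\chi_{[1,r]}\mid\chi^-,\sigma)
&\ge\tfrac1jH(\chi_{[1,jr]})-\tfrac1jI(\xi;\chi_{[1,jr]})\\
&\ge H(\chi_{[1,r]}\mid\chi^-)-\tfrac1jI(\xi;\chi_{[1,jr]}).
\end{align*}
Since $S$ is independent of $\xi$,
\[
I(\xi;\chi_{[1,t]})\le I(\xi;\chi_{[1,t]}\mid S)\le\log|\cC|\cdot\E\big|\{S_1,\dots,S_t\}\big| .
\]
The right side is $o(t)$, because the probability that a recurrent walk is at a new site tends to zero. Letting $j\to\infty$ shows that $I(\sigma;\chi_{[1,r]}\mid\chi^-)=0$. As $r$ is arbitrary, the first assertion follows.

Given $(\xi,\chi^-,S_1)$, the law of $\chi^+$ is $\P_{\xi,S_1}=\P_{\sigma,u}$, where $u=S_1-\check\Phi(\xi,\chi^-)$. So its law given $(\sigma,\chi^-)$ is a mixture of the laws $\P_{\sigma,v}$. By the first assertion, this is also its law given $\chi^-$. Finally, $\sigma$ is a translate of $\xi$.
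\end{proof}

\section{Rigidity of sceneries with the same record}\label{sec:rigid}

Let $(\xi',S')$ be a conditionally independent copy of $(\xi,S)$ given the whole record $(\chi_t)_{t\in\Z}$, and let $\sigma'$ be its aligned scenery. This section proves the following.

\begin{proposition}\label{prop:rigid}
Almost surely $\xi\sim\xi'$.
\end{proposition}

By Lemma~\ref{lem:regular}, both sceneries are almost surely regular. By Proposition~\ref{prop:predict}, applied to each copy, there are almost surely probability vectors $\pi,\pi'$ with
\begin{equation}\label{eq:linked}
\sum_v\pi(v)\P_{\xi,v}=\sum_v\pi'(v)\P_{\xi',v}=:\nu .
\end{equation}

\subsection{Invariance properties}

\begin{lemma}\label{lem:invariant}
Let $h(\xi,\xi')$ be bounded, measurable, and unchanged by translations of its second argument. Then $\E h(\theta_v\xi,\xi')$ does not depend on $v$.
\end{lemma}

\begin{proof}
The construction of the two copies commutes with the time shift. Hence the pair $(\theta_{S_1}\xi,\theta_{S'_1}\xi')$ has the same law as $(\xi,\xi')$.

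The conditional law of $\sigma'$ given $(\xi,S,\chi)$ is its conditional law given $\chi$. By Proposition~\ref{prop:predict}, it depends only on $\chi^-$. Since $S_1$ is independent of $(\xi,\chi^-)$, it follows that $S_1$ is independent of $(\xi,\sigma')$.

Let $u(v)=\E h(\theta_v\xi,\xi')=\E h(\theta_v\xi,\sigma')$. The two observations give
\[
u(v)=\E h(\theta_{v+S_1}\xi,\sigma')=\sum_x\mu(x)u(v+x).
\]
A bounded harmonic function of an irreducible recurrent walk is constant.
\end{proof}

\begin{lemma}\label{lem:proportional}
Almost surely $m_{\xi'}=\lambda m_\xi$ for some $\lambda=\lambda(\xi,\xi')\in(0,\infty)$.
\end{lemma}

\begin{proof}
Fix regular sceneries satisfying \eqref{eq:linked}, and a strictly positive $g_0\in L^1(m_\xi+m_{\xi'})$. Let $g\ge0$ belong to the same space. For the walk started at $v$ in the scenery $\xi$, the excursions from $v$, together with their observations, are i.i.d. Each visits every site once in expectation. The sums of $g\circ\tau^t$ over successive excursions therefore form a stationary ergodic sequence with mean $\int g\,dm_\xi$. By the ergodic theorem,
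\[
\frac{\sum_{t<s}g\circ\tau^t}{\sum_{t<s}g_0\circ\tau^t}\longrightarrow\frac{\int g\,dm_\xi}{\int g_0\,dm_\xi}\qquad(s\to\infty)
\]
almost surely under every $\P_{\xi,v}$, and hence under $\nu$. The same holds with $\xi'$ in place of $\xi$. So the two limits agree for every $g$.
\end{proof}

\subsection{An intertwining operator}

We work with complex scalars, and write $M(u,v)$ for the matrix entries of an operator $M$. Let $P=\sum_x\mu(x)\theta_x$ be the transition operator on $\ell^2(\Z^d)$. It is a normal contraction. Its symbol $\hat\mu$ is real analytic, by the assumption of exponential tails. So $\hat\mu$ is nonzero almost everywhere, and $P$ has dense range.

For $b\in\cO$, let $D_b^\xi$ be multiplication by $W(b\mid\xi(\cdot))$. On $\ell^2(\Z^d)\oplus\ell^2(\Z^d)$, put $\bP=P\oplus P$ and $\bD_b=D_b^\xi\oplus D_b^{\xi'}$.

For $g\in L^1(m_\xi+m_{\xi'})$, define
\[
\beta_g(v)=\E_{\xi,v}\,g,\qquad\beta'_g(v)=\E_{\xi',v}\,g .
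\]
The map $g\mapsto(\beta_g,\beta'_g)$ is bounded into $\ell^1\oplus\ell^1$, and hence into $\ell^2\oplus\ell^2$. Let $\cL$ be the closure of its image in $\ell^2\oplus\ell^2$. Let $E$ be the orthogonal projection onto $\cL$, and let $U$ be the block of $E$ that maps the first summand to the second.

Replacing $(\xi,\xi')$ by $(\theta_v\xi,\theta_{v'}\xi')$ conjugates $E$ by $\theta_v\oplus\theta_{v'}$. In particular,
\begin{equation}\label{eq:cov}
U(\theta_v\xi,\theta_{v'}\xi')=\theta_{v'}\,U(\xi,\xi')\,\theta_v^{-1}.
\end{equation}
These objects are measurable functions of the two sceneries. Indeed, the sets
\[
\{\chi:\Phi(\xi,\chi)=u,\ \Phi(\xi',\chi)=u'\},\qquad u,u'\in\Z^d\cup\{\infty\},
\]
partition the records into sets of finite measure for $m_\xi+m_{\xi'}$. The indicators of their intersections with cylinder sets form a countable family with dense span in $L^1$. We obtain $E$ by applying the Gram--Schmidt procedure to the images of this family.

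\begin{lemma}\label{lem:intertwine}
Almost surely $U\ne0$, the operator $U$ commutes with $P$ and $P^*$, and
\begin{equation}\label{eq:colors}
U(v',v)\neq0\quad\Longrightarrow\quad\xi'(v')=\xi(v).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:linked}, the vector $(\pi,-\pi')$ is orthogonal to $\cL$. If $U=0$, then $E$ is block diagonal, so $(\beta_g,0)\in\cL$ for every $g$. This would give $\int g\,d\nu=0$ for all $g\in L^1(m_\xi+m_{\xi'})$, which is false for strictly positive $g$. Hence $U\ne0$.

Replacing $g$ by $\1\{\chi_0=b\}\,g\circ\tau$ replaces $(\beta_g,\beta'_g)$ by $\bD_b\bP(\beta_g,\beta'_g)$. The new function is integrable, since $P$ is a contraction on $\ell^1$. Thus $\cL$ is invariant under each $\bD_b\bP$. Summing over $b$ shows that it is invariant under $\bP$.

We claim that $E$ commutes with $\bP$. If $\mu$ is symmetric, as in Theorem~\ref{thm:plane}, this holds because $\bP$ is self-adjoint. In general we use the trace argument for normal matrices, with mass transport in place of the trace. Let $A=\bP E=E\bP E$ and $K=E\bP(1-E)$. Since $\bP$ is normal,
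\begin{equation}\label{eq:comm}
A^*A-AA^*=KK^* .
\end{equation}
Let $w$ range over the disjoint union of the two copies of $\Z^d$. For $v\in\Z^d$, set $J(v,w)=\1\{v=w\}$ if $w$ is in the first copy, and
\[
J(v,w)=\int\frac{d\P_{\xi,v}}{dm_\xi}\,d\P_{\xi',w}
\]
if $w$ is in the second. The derivatives can be chosen jointly measurable, by martingale convergence along the countable family of sets described above. Lemma~\ref{lem:proportional} gives
\[
\sum_vJ(v,w)=1,\qquad\sum_wJ(v,w)=1+\lambda .
\]
Define
\[
\Gamma(v,u)=\frac1{1+\lambda}\sum_{w,w'}J(v,w)\,|A(w',w)|^2\,J(u,w').
\]
Since $\|A\|\le1$, the row and column sums of $\Gamma$ are at most $1$. By \eqref{eq:comm},
\begin{equation}\label{eq:div}
\sum_u\Gamma(v,u)-\sum_u\Gamma(u,v)=\frac1{1+\lambda}\sum_wJ(v,w)\,(KK^*)(w,w)\ge0 .
\end{equation}
Translating $\xi'$ leaves $\Gamma$ unchanged, and translating $\xi$ translates both of its arguments. Lemma~\ref{lem:invariant} therefore gives $\E\Gamma(v,v+u)=\E\Gamma(v-u,v)$. So the left side of \eqref{eq:div} has mean zero, and the right side vanishes almost surely for every $v$. Summing over $v$ gives $K=0$, which proves the claim.

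It follows that $\bP\cL=E\bP(\ell^2\oplus\ell^2)$ is dense in $\cL$. As $\bD_b\bP\cL\subset\cL$, the space $\cL$ is invariant under the self-adjoint operator $\bD_b$. Hence $E$ commutes with $\bD_b$, as well as with $\bP$ and $\bP^*$. Taking off-diagonal blocks shows that $U$ commutes with $P$ and $P^*$, and that $UD_b^\xi=D_b^{\xi'}U$ for every $b$. The last identity gives \eqref{eq:colors}, because the rows of $W$ are distinct.
\end{proof}

\subsection{Convolution operators}

An operator $M$ is a {\bf convolution} if $M(u,v)$ depends only on $v-u$. We need two general facts about such operators.

\begin{lemma}\label{lem:conv}
Let $M$ be a random contraction on $\ell^2(\Z^d)$ such that $\theta_vM\theta_v^{-1}$ has the same law as $M$ for every $v$. If $MP=PM$ almost surely, then $M$ is almost surely a convolution.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the $L^2$ space of the law of $M$, on which $\Z^d$ acts unitarily by translation. By the spectral theorem, $\mathcal H$ is a countable direct sum of spaces $L^2(\mathbb T^d,\kappa_j)$, in each of which translation by $x$ is multiplication by $e^{ix\cdot\omega}$.

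The row $(M(0,y))_{y\in\Z^d}$ is an element of $\mathcal H\otimes\ell^2(\Z^d)$. After a Fourier transform in $y$, it is represented by functions $a_j(\omega,\phi)$ in $L^2(\kappa_j\otimes\mathrm{Leb})$. The identity $(PM)(0,y)=(MP)(0,y)$ reads
\[
\sum_x\mu(x)M(x,y)=\sum_x\mu(x)M(0,y-x).
\]
Here $M(x,y)$ is the translate by $x$ of the random variable $M(0,y-x)$. Hence
\[
\big(\hat\mu(\phi+\omega)-\hat\mu(\phi)\big)\,a_j(\omega,\phi)=0\qquad\text{almost everywhere.}
\]
Fix $\omega\ne0$. The first factor is real analytic in $\phi$. At $\phi=0$ it equals $\hat\mu(\omega)-1$, which is nonzero because the support of $\mu$ generates $\Z^d$. So this factor vanishes only on a Lebesgue null set. By Fubini's theorem, each $a_j$ is supported on $\{\omega=0\}$. The row is therefore fixed by all translations, that is, $M(x,x+y)=M(0,y)$ almost surely.
\end{proof}

For $A\subset\Z^d$, let $e_A$ denote multiplication by the indicator of $A$.

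\begin{lemma}\label{lem:monomial}
Let $M$ be a unitary convolution such that $e_A$ commutes with $Me_AM^*$ for every $A\subset\Z^d$. Then $M$ is a scalar multiple of a translation.
\end{lemma}

\begin{proof}
Write $e_v=e_{\{v\}}$, and let $f_v=Me_vM^*$ be the projection onto $M\delta_v$. Commuting projections of rank one are equal or orthogonal. If $e_0=f_0$, then $M$ is a scalar. Otherwise, since $M$ is a convolution, $f_v\delta_v=0$ for every $v$.

In this case choose $v\ne0$ with $M(v,0)\ne0$. The hypothesis for $A=\{0,v\}$ reduces to $[e_v,f_0]+[e_0,f_v]=0$. The second commutator annihilates $\delta_v$, so $e_vf_0\delta_v=f_0\delta_v$. But $f_0\delta_v$ is a nonzero multiple of $M\delta_0$. Hence $M\delta_0$ is a multiple of $\delta_v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

For $z\in\Z^d$, let $M_z=U^*\theta_zU$. By \eqref{eq:cov}, translating $\xi'$ does not change $M_z$, and translating $\xi$ by $v$ conjugates it by $\theta_v$. Lemma~\ref{lem:invariant} shows that the joint law of $\xi$ and $(M_z)_z$ is translation invariant. Each $M_z$ commutes with $P$ by Lemma~\ref{lem:intertwine}, so each is almost surely a convolution by Lemma~\ref{lem:conv}.

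Consider first $M_0=U^*U$. If $M_0(0,y)\ne0$, then $M_0(v,v+y)\neq0$ for all $v$, and \eqref{eq:colors} gives $\xi(v)=\xi(v+y)$ for all $v$. Almost surely this happens for no $y\ne0$. Thus $U^*U$ is a scalar. Exchanging the two copies replaces $U$ by $U^*$, so $UU^*$ is a scalar too. Since $U\ne0$, the operator $V=U/\|U\|$ is unitary.

Fix $z$, and let $M=V^*\theta_zV=M_z/M_0(0,0)$. This is a unitary convolution. Fix a color, and let $A$ and $A'$ be the sets where $\xi$ and $\xi'$ take that color. By \eqref{eq:colors} we have $e_A=V^*e_{A'}V$, and therefore
\[
Me_AM^*=V^*\big(\theta_ze_{A'}\theta_z^{-1}\big)V .
\]
Multiplication operators commute with each other, so $e_A$ commutes with $Me_AM^*$.

We next check that $M$ is independent of $\xi$. Convolutions are fixed by translations, so $(\theta_v\xi,M)$ has the same law for all $v$. For bounded measurable $g$ and $h$, this gives
\[
\E[g(\xi)h(M)]=\E\Big[h(M)\,\frac1{|\Lambda(0,r)|}\sum_{v\in\Lambda(0,r)}g(\theta_v\xi)\Big]\longrightarrow\E g(\xi)\,\E h(M)
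\]
as $r\to\infty$, by the ergodicity of the i.i.d.\ scenery.

Thus, for almost every value of $M$, the relation $[e_A,Me_AM^*]=0$ holds for almost every set $A$ under a product measure of full support. The relation is closed under pointwise convergence of $A$, because the operators $e_A$ then converge strongly. So it holds for every $A$, and Lemma~\ref{lem:monomial} applies. We conclude that almost surely
\begin{equation}\label{eq:affine}
V^*\theta_zV=c_z\,\theta_{\alpha z}\qquad\text{for all }z\in\Z^d,
\end{equation}
for some map $\alpha\colon\Z^d\to\Z^d$ and some numbers $c_z$ of modulus one.

The left side of \eqref{eq:affine} is multiplicative in $z$, so $\alpha$ is a homomorphism. It is injective, since $\theta_z$ is a scalar only for $z=0$. Moreover,
\[
\sum_x\mu(x)\theta_x=P=V^*PV=\sum_z\mu(z)c_z\theta_{\alpha z}.
\]
Comparing the moduli of the coefficients shows that $\mu(\alpha z)=\mu(z)$ for all $z$, and that the support of $\mu$ lies in the image of $\alpha$. The support generates $\Z^d$, so $\alpha$ is an automorphism.

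Finally, choose $v,v'$ with $V(v',v)\neq0$. By \eqref{eq:affine},
\[
V(v'+z,v+\alpha z)=c_zV(v',v)\ne0\qquad\text{for all }z .
\]
Now \eqref{eq:colors} gives $\xi'(v'+z)=\xi(v+\alpha z)$ for all $z$. Hence $\xi\sim\xi'$. \qed

\section{Proof of Theorems~\ref{thm:plane} and~\ref{thm:main}}\label{sec:conclusion}

Theorem~\ref{thm:plane} is a special case of Theorem~\ref{thm:main}, so we prove the latter.

Suppose that $d\le2$ and that $\mu$ has mean zero. By Proposition~\ref{prop:rigid}, almost surely $\sigma\sim\sigma'$. Given the whole record, $\sigma$ and $\sigma'$ are independent samples from one distribution. By Proposition~\ref{prop:predict}, that distribution is the conditional law of $\sigma$ given $\chi^-$ alone. This law is therefore almost surely concentrated on a single equivalence class, which is the class of $\xi$.

The class is countable, so the law is atomic. Let $G(\chi^-)$ be its heaviest atom, with ties broken by a fixed Borel linear order on sceneries. Then $G$ is measurable and $G(\chi^-)\sim\xi$ almost surely. This solves the reconstruction problem for the step distribution $\check\mu$. Replacing $\mu$ by $\check\mu$ changes neither the hypotheses nor the equivalence relation, so the problem for $\mu$ is solved as well.

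In all other cases the walk is transient, and almost surely it misses infinitely many sites. If the mean is nonzero, this holds because the walk stays in a half-space. If $d\ge3$, the first bound in \eqref{eq:walk} gives $\sum_tp_t(v)\to0$ as $|v|\to\infty$, and we apply the Borel--Cantelli lemma along a sparse sequence of sites. Given the walk and the record, the colors at unvisited sites are still i.i.d. The conditional law of $\xi$ then has no atoms, so it gives probability zero to the countable class of $G(\chi)$, whatever the map $G$. \qed

\begin{thebibliography}{99}

\bibitem{B98} A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}. Oxford University Press, 1999.

\bibitem{BK96} I.~Benjamini and H.~Kesten. Distinguishing sceneries by observing the scenery along a random walk path. \emph{J. Anal. Math.} 69, 1996.

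\bibitem{BL17} Q.~Berger and H.~Lacoin. The high-temperature behavior for the directed polymer in dimension $1+2$. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 2017.

\bibitem{BKo57} D.~Blackwell and L.~Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1957.

\bibitem{BVW26} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem{CZ18} S.~Chatterjee and O.~Zeitouni. Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28, 2018. arXiv:1704.05991.

\bibitem{vH09} R.~van Handel. Observability and nonlinear filtering. \emph{Probab. Theory Related Fields} 145, 2009.

\bibitem{HMM15} A.~Hart, F.~P. Machado, and H.~Matzinger. Information recovery from observations by a random walk having jump distribution with exponential tails. \emph{Markov Process. Related Fields} 21, 2015.

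\bibitem{HPPZ} N.~Holden, R.~Pemantle, Y.~Peres, and A.~Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783.

\bibitem{IAK92} H.~Ito, S.~Amari, and K.~Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inform. Theory} 38, 1992.

\bibitem{JP26} R.~Jeong and F.~Pernice. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.

\bibitem{K98} H.~Kesten. Distinguishing and reconstructing sceneries from observations along random walk paths. In \emph{Microsurveys in Discrete Probability}. American Mathematical Society, 1998.

\bibitem{La10} H.~Lacoin. New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294, 2010.

\bibitem{LeM08} J.~Lember and H.~Matzinger. Information recovery from a randomly mixed up message-text. \emph{Electron. J. Probab.} 13, 2008.

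\bibitem{L99} E.~Lindenstrauss. Indistinguishable sceneries. \emph{Random Structures Algorithms} 14, 1999.

\bibitem{LM02} M.~L\"owe and H.~Matzinger. Scenery reconstruction in two dimensions with many colors. \emph{Ann. Appl. Probab.} 12, 2002.

\bibitem{LMM04} M.~L\"owe, H.~Matzinger, and F.~Merkl. Reconstructing a multicolor random scenery seen along a random walk path with bounded jumps. \emph{Electron. J. Probab.} 9, 2004.

\bibitem{M05} H.~Matzinger. Reconstructing a two-color scenery by observing it along a simple random walk path. \emph{Ann. Appl. Probab.} 15, 2005.

\bibitem{MPP17} H.~Matzinger, A.~Pachon, and S.~Popov. Reconstruction of a multidimensional scenery with a branching random walk. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem{MR03} H.~Matzinger and S.~W.~W. Rolles. Reconstructing a random scenery observed with random errors along a random walk path. \emph{Probab. Theory Related Fields} 125, 2003.

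\bibitem{R23} I.~Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. In \emph{Proceedings of ICALP}, 2023.

\bibitem{Sp} F.~Spitzer. \emph{Principles of Random Walk}, second edition. Springer, 1976.

\end{thebibliography}

\end{document}
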